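# Rank-Plus-Sparsity Minimization for Robust PCA: The Two-Thirds Barrier and the Gap to Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis is usually posed as the minimization of $\mathrm{rank}(A)+\gamma\|E\|_0$ subject to $A+E=D$, and then relaxed to a convex program. Wright, Peng, Ma, Ganesh and Rao conjectured that in their random model the planted pair also solves the unrelaxed problem. We prove this conjecture and show how far it extends. In the model, an $m\times m$ matrix of rank $r$ has uniformly random singular vectors, and each entry is corrupted with probability $\rho$ by an error of random sign. The singular values and error magnitudes are chosen in the worst way. For $r$ up to a small constant times $m$, the unrelaxed program breaks down at $\rho=\frac23-\Theta\big(\sqrt{(r+\log m)/m}\big)$. For every $r\le m-16\sqrt m$, its breakdown point has order $(1-r/m)^2$. As a consequence, neither program dominates the other: each succeeds in a regime where the other fails for every value of its weight. The barrier at $2/3$ also applies to every concave error penalty of sublinear growth.

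## 1 Introduction

Suppose that a data matrix is the sum $D=A_0+E_0$ of a low-rank matrix and a matrix of gross errors. The most direct way to separate the two is to ask for the simplest explanation of $D$:

$$\min_{A,E}\ \mathrm{rank}(A)+\gamma\|E\|_0\quad\text{subj}\quad A+E=D. \tag{1}$$

No efficient algorithm is known for this *ideal program*, so one solves instead

$$\min_{A,E}\ \|A\|_*+\lambda\|E\|_1\quad\text{subj}\quad A+E=D. \tag{2}$$

The guarantees for (2) in [1, 2, 3] compare its solution directly with $(A_0,E_0)$ and never pass through (1). Wright et al. point this out in [1, footnote 4]. They conjecture that under the hypotheses of their main theorem, namely rank $O(m/\log m)$ and a small constant error probability, the planted pair also solves (1) for some $\gamma$. This would strengthen their recovery theorem to an equivalence between the two programs.

The conjecture does not follow from the success of (2). A competitor in (1) may have any rank and need not be incoherent. Moreover, the model of [1] leaves the singular values and error magnitudes arbitrary, so they can be chosen to favor that competitor. We show that the conjecture nevertheless holds, with room to spare, and that it has a sharp limit:

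> For a random matrix of rank $o(m)$ and randomly placed errors of random sign, program (1) with a suitable weight recovers the planted pair for all magnitudes if the error probability is a constant below $2/3$. For a constant above $2/3$, there are magnitudes for which it fails at every weight.

The convex program is known to tolerate any constant error probability below one when the rank is somewhat smaller [4]. In that range the relaxation is therefore better than the problem it relaxes. At high rank the order is reversed:

> In the same model at rank $(1-\varepsilon)m$, with $\varepsilon\le1/2$ fixed, program (1) corrects a fraction of errors of order $\varepsilon^2$. Program (2) fails at every weight once the fraction reaches $20\varepsilon^3$.

**Organization of this paper.** Section 2 states the results and compares them with earlier work. Section 3 studies how the rank of a generic matrix responds to a sparse perturbation. Section 4 combines this with counts of sign patterns to prove the recovery results. Section 5 constructs the counterexamples, and Section 6 lists what remains open.

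## 2 Problem Setting and Main Results

Let $1\le r<m$. Throughout, we write

$$k=m-r,\qquad \beta=1-\tfrac32\rho .$$

The letters $c,C$ denote positive absolute constants, which may change between occurrences. "With high probability" means with probability tending to one as $m\to\infty$. We use the model of [1], and separate its random part from its arbitrary part.

**Definition 2.1** (Patterns and instances). *A **pattern** is an independent triple $(U,V,S)$. Here $U,V$ are uniformly distributed $m\times r$ matrices with orthonormal columns. The entries of $S\in\{0,\pm1\}^{m\times m}$ are independent, equal to $0$ with probability $1-\rho$ and to each of $\pm1$ with probability $\rho/2$. An **instance** of the pattern is a pair $(A_0,E_0)$ with $A_0=U\Sigma V^T$ for a positive diagonal $\Sigma$, and $\mathrm{sign}(E_0)=S$.*

**Definition 2.2** (Success and failure). *A program with a given weight is **exact** on a pattern if every instance is the unique minimizer for its data $D=A_0+E_0$. Program (1) is **defeated** on a pattern if some single instance fails to be a minimizer for every $\gamma>0$.*

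Our main result locates the breakdown point of (1) and the range of useful weights.

**Theorem 2.3** (The two-thirds barrier). *There are absolute constants such that the following hold.*

*(a) If $\beta\ge C\sqrt{(r+\log m)/m}$, then with probability at least $1-\exp(-c\beta^2m)$, program (1) is exact for every $\gamma$ in the nonempty interval*

$$C_1\frac{r}{\beta m^2}\le\gamma\le c_1\frac{\beta}{m}.$$

*(b) If $\beta\le c\sqrt{(r+\log m)/m}$, and in particular if $\rho\ge2/3$, then with high probability (1) is defeated.*

*(c) If the hypothesis of (a) holds and $\rho\ge1/2$, then with high probability (1) is not exact for any $\gamma<r/(2\beta m^2)$ or any $\gamma>C_2\beta/m$.*

Part (a) proves the conjecture of [1]. It covers rank $C_0^\star m/\log m$ for any constant $C_0^\star$, and error probability up to any constant $\rho_s^\star<2/3$. It also covers rank proportional to $m$.

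A rank-$r$ matrix has $m^2-k^2$ degrees of freedom, so one cannot expect to correct more than $k^2$ errors. The ideal program comes within a constant factor of this count.

**Theorem 2.4** (The counting bound). *Suppose $k\ge16\sqrt m$.*

*(a) If $\rho\le c(k/m)^2$, then with high probability (1) is exact with $\gamma=10/k$.*

*(b) If $\rho\ge2(k/m)^2$, then with high probability (1) is defeated.*

These results show that the equivalence of (1) and (2) breaks down in both directions.

**Theorem 2.5** (Neither program dominates).

*(a) Fix $\rho\in(2/3,1)$ and let $r\le m/\log^5m$. With high probability, (2) is exact for a suitable $\lambda$, while (1) is defeated.*

*(b) Fix $\varepsilon\in(0,1/2]$ and $\rho\in[20\varepsilon^3,c\varepsilon^2]$, and let $k=\lfloor\varepsilon m\rfloor$. With high probability, (1) is exact for a suitable $\gamma$, while no instance minimizes (2) for any $\lambda>0$.*

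The barrier cannot be avoided by using the usual nonconvex surrogates. The next statement covers $\ell^p$ with $0\le p<1$, as well as the logarithmic and capped $\ell^1$ penalties.

**Proposition 2.6** (Concave penalties). *Let $\phi$ be even, and concave and nondecreasing on $[0,\infty)$. Suppose that $\phi(0)=0$, that $\phi>0$ elsewhere, and that $\phi(x)/x\to0$ as $x\to\infty$. Let $f$ be any function of a matrix that is minimized at $0$. For fixed $\rho>2/3$, with high probability some instance fails, for every $\gamma>0$, to minimize $f(A)+\gamma\sum_{i,j}\phi(E_{ij})$ subject to $A+E=D$.*

**Relationship to existing work.** The closest precedent concerns vectors. Wang, Xu and Tang [6] showed that, for a fixed support and sign pattern and a nearly square Gaussian system, $\ell^p$ minimization has threshold $2/3$ when $p<1$ and threshold $1$ when $p=1$. The cancellation behind our value $2/3$ is theirs. In their problem the competitors form a fixed linear space. Here they have every possible rank and depend on the adversary's singular values, and controlling them is the main work.

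For matrices, [2, 3, 4, 5, 7] prove that (2) succeeds. The convex half of Theorem 2.5(a) is taken from [4]. The identifiability conditions of [3, 7] concern the tangent space at the planted pair and do not address global minimizers of (1). Tanner, Thompson and Vary [8] show that low-rank plus sparse approximation can be ill posed, using its connection with matrix rigidity. Recent work treats algorithms for rank and cardinality penalties [9] and optimality in a factorized $\ell^1$ formulation [10]. We know of no earlier proof of the conjecture, and no earlier determination of the breakdown point of (1).

Our proofs use the pattern counts of Rónyai, Babai and Ganapathy [11] and Warren [12]. The use of sparse row and column bases in Lemma 4.3 follows Golovnev, Regev and Weinstein [13]. Lemma 3.2 adapts the idea, from Connelly's work on global rigidity [14], that equivalent configurations share their stresses at a generic point.

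## 3 Sparse Perturbations of a Generic Low-Rank Matrix

Every feasible pair has the form $(A_0+H,E_0-H)$. Let $\Omega=\mathrm{supp}(S)$, and put

$$w=\|H\|_0,\qquad \nu=\mathrm{rank}(A_0+H)-r,$$

$$\Delta(H)=\#\{(i,j):H_{ij}\ne0,\ S_{ij}=0\}-\#\{(i,j):H_{ij}\neq0,\ S_{ij}=\mathrm{sign}(H_{ij})\}.$$

An error can be cancelled only where the signs of $H$ and $S$ agree. Hence the objective of (1) at the competitor exceeds its value at $(A_0,E_0)$ by at least

$$\nu+\gamma\Delta(H). \tag{3}$$

Equality holds if we set $(E_0)_{ij}=H_{ij}$ wherever those signs agree. For a fixed $H$, each nonzero entry contributes to $\Delta$ an independent term in $\{0,\pm1\}$, of mean $(1-\rho)-\rho/2=\beta$.

This section controls $\nu$. We use two standard facts [15]: a semialgebraic set is a finite union of smooth manifolds, and semialgebraic maps do not increase dimension.

**Lemma 3.1** (Sparse spans). *Let $\mathcal U$ be a uniformly random $r$-dimensional subspace of $\mathbb R^{r+\kappa}$. Almost surely, every subspace $W$ of dimension $q\le\kappa/2$ that is spanned by vectors with at most $\kappa/16$ nonzeros satisfies $\dim(W\cap\mathcal U)\le q/8$.*

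*Proof.* Fix $q$, an integer $j>q/8$, and the supports of $q$ basis vectors of $W$. The basis has at most $q\kappa/16$ parameters. A $j$-dimensional subspace of $W$ has $j(q-j)\le j\kappa/2$ parameters. An $r$-dimensional space containing that subspace has $(r-j)\kappa$ more. The total is less than $r\kappa$, the dimension of the Grassmannian. So the exceptional spaces $\mathcal U$ form a finite union of null sets. ∎

The next lemma says that the kernel of a sparse perturbation of $A_0$, if it is large, lies mostly inside the kernel of $A_0$.

**Lemma 3.2** (Stability of the kernel). *Almost surely, the following holds for every $\Sigma$ and every $H$. If $A'=A_0+H$, $k'=\dim\ker A'$ and $b=\dim(A_0\ker A')$, then*

$$b\,(k'-1)\le2(w+r).$$

*Proof.* Fix $V$, the value of $k'$, and a set $G$ of $w$ positions. Consider the triples $(U,\Sigma,A')$ for which $A'$ has nullity $k'$, the matrix $A'-U\Sigma V^T$ is supported in $G$, and the inequality fails. They form a semialgebraic set. It suffices to show that its projection to $U$ is null.

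Suppose not. By Sard's theorem, this projection is a submersion at some point of one of the smooth pieces. At that point, for every skew-symmetric $\Xi$, there is a tangent vector with $\dot U=\Xi U$. It satisfies

$$\dot A'=\Xi A_0+U\dot\Sigma V^T+\dot H,$$

where $\dot\Sigma$ is diagonal, $\dot H$ is supported in $G$, and $\dot A'$ is tangent to the manifold of matrices of nullity $k'$.

Let $P,N$ be bases of $\ker A'^T$ and $\ker A'$. The normal space to that manifold is $\mathcal N=\{PyN^T:y\in\mathbb R^{k'\times k'}\}$. Let $\mathcal N_0$ consist of the $Y\in\mathcal N$ that vanish on $G$ and are orthogonal to all matrices $U\dot\Sigma V^T$. Then

$$\dim\mathcal N_0\ge k'^2-w-r.$$

For $Y\in\mathcal N_0$ we have $\langle Y,\Xi A_0\rangle=0$ for every skew $\Xi$. Thus $YA_0^T$ is symmetric.

On $\mathcal N$, the map $Y\mapsto YA_0^T=Py(A_0N)^T$ has a kernel of dimension $k'(k'-b)$. Its values have row space inside the $b$-dimensional space $A_0\ker A'$, and symmetric matrices with this property form a space of dimension $b(b+1)/2$. Therefore

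$$k'^2-w-r\le k'(k'-b)+b(b+1)/2.$$

Since $b\le k'$, this gives $b(k'-1)\le2(w+r)$, a contradiction. ∎

A *line* is a row or a column. Call a line of $H$ *heavy* if it has more than $k/32$ nonzeros. Let $I$ and $J$ index the heavy rows and columns, and put $h=|I|+|J|$. The heavy lines together contain at least $kh/64$ nonzeros. The *light block* is $H_{I^c,J^c}$.

**Lemma 3.3** (Light perturbations raise the rank). *Suppose $k\ge16\sqrt m$. Almost surely, for every $\Sigma$ and every $H$ with $w\le k^2/256$ and $\nu<k/8$, the rank $q$ of the light block satisfies*

$$\mathrm{rank}\,(A_0+H)_{I^c,J^c}\ge r+\tfrac34q .$$

*In particular, $\nu\ge\frac34q\ge0$.*

*Proof.* Here $k'=k-\nu$, so $k'-1\ge k/2$. Also $r\le k^2/256$. Lemma 3.2 therefore gives $b\le k/32$. The matrix $H$ vanishes on $\ker A_0\cap\ker A'$, which has dimension $k'-b$. Hence

$$\dim(H\ker A_0)\le k-(k'-b)=\nu+b<5k/32 .$$

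Suppose that $H$ had $\lceil k/4\rceil$ linearly independent rows outside $I$. Apply Lemma 3.1 to their span and to $\mathrm{range}(V)=(\ker A_0)^\perp$. It shows that these rows have rank at least $7k/32$ on $\ker A_0$, a contradiction. Thus $q<k/4$.

We have $|I|,|J|\le k/8$. Almost surely, for all sets of these sizes, the row submatrices $U_{I^c}$ and $V_{J^c}$ have rank $r$ and their ranges satisfy Lemma 3.1, with $\kappa\ge k/2$. Write the light block as $PQ^T$, where $P,Q$ have $q$ columns. The ranges of $P$ and $Q$ are spanned by vectors with at most $k/32$ nonzeros. So both factors in

$$(A_0+H)_{I^c,J^c}=[\,U_{I^c}\Sigma,\ P\,]\,[\,V_{J^c},\ Q\,]^T$$

have rank at least $r+7q/8$. Their inner dimension is $r+q$, and Sylvester's rank inequality completes the proof. ∎

## 4 Exact Recovery

We now bound $\Delta$ from below, uniformly over families of competitors. Counting all their sign patterns would lose a logarithm. We avoid this loss by using counts that depend on the size of the support and not on the number of coordinates.

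**Lemma 4.1** (Sparse patterns). *Let $F:\mathbb R^d\to\mathbb R^n$ be a polynomial map of degree at most $p$. Its values have at most $\binom{pw+d}{d}$ distinct supports of size at most $w$. If $p=2$, they have at most $(C(1+w/d))^{2d}$ distinct sign vectors with at most $w$ nonzeros.*

*Proof.* The first bound is the argument of [11]. For each such support $T$, choose a point $x_T$ realizing it, and let $g_T=\prod_{a\in T}F_a$. Then $g_T(x_{T'})\ne0$ exactly when $T\subseteq T'$. So the $g_T$ are linearly independent, and they have degree at most $pw$.

Warren's theorem [12] states that $w\ge d$ polynomials of degree at most $p$ in $d$ variables have at most $(4epw/d)^d$ sign vectors without zeros. For $w<d$ there are at most $2^d$. Applying this to each support gives the second bound. ∎

**Lemma 4.2** (Uniform cost of a family). *Let $\beta>0$, $d\ge1$ and $t\geq0$. Let $F:\mathbb R^d\to\mathbb R^{m\times m}$ be a fixed polynomial map of degree at most two. With probability at least $1-e^{-t}$, every $H$ in its image satisfies*

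$$\Delta(H)\ge\frac\beta2\|H\|_0-C_0\frac{d+t}{\beta},$$

*where $C_0$ is an absolute constant.*

*Proof.* Let $\mathcal C_w$ be the set of sign matrices of values of $F$ that have at most $w$ nonzeros. We first bound its packing numbers by Dudley's sampling argument.

Suppose that $M\ge4$ members are at pairwise Hamming distance at least $\theta w$, where $0<\theta\le1$. Retain each coordinate independently with probability $p=\min\{1,3\log M/(\theta w)\}$. With probability at least $7/8$, the $M$ restrictions are distinct. By Markov's inequality, with probability at least $1/2$, at least half of them have at most $4pw$ nonzeros. Lemma 4.1, applied to the retained coordinates, gives

$$\frac M2\le\Big(C\Big(1+\frac{12\log M}{\theta d}\Big)\Big)^{2d}.$$

Hence $\log M\le Cd\log(e/\theta)$.

By Hoeffding's inequality, the process $X_\sigma=\Delta(\sigma)-\beta\|\sigma\|_0$ has subgaussian increments for the square root of the Hamming distance. In this metric, $\mathcal C_w\cup\{0\}$ has diameter at most $\sqrt{2w}$ and entropy integral at most $C\sqrt{dw}$. Dudley's tail inequality [16, Theorem 8.1.6] therefore gives

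$$\sup_{\sigma\in\mathcal C_w}|X_\sigma|\le C\sqrt{w(d+u)}$$

with probability at least $1-2e^{-u}$.

Apply this with $w_j=2^jK(d+t)/\beta^2$ and $u_j=t+j+2$, for all $j\ge0$. If $K$ is a large absolute constant, the right side is at most $\beta w_j/4$. The failure probabilities sum to less than $e^{-t}$. For a given $\sigma$, take the least $j$ with $\|\sigma\|_0\le w_j$. This gives $|X_\sigma|\le\beta\|\sigma\|_0/2+\beta w_0/4$, as required. ∎

**Proof of Theorem 2.3(a).** Since $\beta\le1$, a large constant in the hypothesis ensures that $k\ge\max\{m/2,\,16\sqrt m,\,8r\}$. Condition on $U,V$, assume that Lemma 3.3 holds, and put $t_0=c_0\beta^2m$ for a small constant $c_0$. We apply Lemma 4.2 to two kinds of families.

First, matrices of rank at most $q$ are the image of a quadratic map in $2qm$ variables. Taking $t=qm$ for each $q\ge1$, we obtain

$$\Delta(H)\ge\beta w/2-3C_0\,\mathrm{rank}(H)\,m/\beta\qquad\text{for all }H. \tag{4}$$

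Second, fix sets $I,J$ and an integer $\nu\ge0$ with $h+\nu\ge1$, where $h=|I|+|J|$. Consider the matrices satisfying

$$H_{\bullet,J^c}=BV_{J^c}^T+G,\qquad H_{I^c,J}=U_{I^c}B'^T+G',\qquad \mathrm{rank}\,H_{I,J}\le3r, \tag{5}$$

where $B$ vanishes outside the rows in $I$, and $G,G'$ have rank at most $3\nu$. They are the image of a quadratic map in at most $4rh+12\nu m$ variables. This map depends on neither $\Sigma$ nor $S$. Take $t=(h+\nu)(3\log m+t_0)$. For small $c_0$ and a large constant in the hypothesis, we obtain

$$\Delta(H)\ge\frac{\beta w}2-\frac{\beta mh}{512}-\frac{16C_0\nu m}{\beta}\qquad\text{for all $H$ satisfying (5).} \tag{6}$$

There are at most $m^{3n}$ triples $(I,J,\nu)$ with $h+\nu=n$. So all the bounds (4) and (6) hold together with probability at least $1-4e^{-t_0}\ge1-e^{-t_0/2}$.

Now let

$$\frac{4096\,r}{\beta m^2}\le\gamma\le\frac{\beta}{32C_0m}.$$

This interval is nonempty under the hypothesis. Take any instance and any $H\ne0$, and note that $\mathrm{rank}(H)\le2r+\nu$. We show that (3) is positive.

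*Case 1: $\nu\ge r$.* Then $\mathrm{rank}(H)\le3\nu$, and (4) gives $\nu+\gamma\Delta\ge\nu/2>0$.

*Case 2: $\nu<r$ and $w>k^2/256$.* Then $\mathrm{rank}(H)\le3r$ and $w>m^2/1024$. By (4),

$$\nu+\gamma\Delta\ge-r+2r-r/2>0.$$

*Case 3: $\nu<r$ and $w\le k^2/256$.* Let $I,J$ index the heavy lines. By Lemma 3.3, $\nu\ge0$ and the light block has rank $q\le4\nu/3$. Since $H\neq0$, it follows that $h+\nu\ge1$.

We check that $H$ has the form (5). The row space of $(A_0+H)_{I^c,J^c}$ has dimension at least $r$. It lies in the sum of $\mathrm{range}(V_{J^c})$ and the row space of the light block. Adding the rows in $I$ increases its dimension by at most $\nu$. Hence there is a space $W$, of dimension at most $q+\nu\le3\nu$, with two properties:

- $W$ contains the rows of the light block;
- every row of $H_{\bullet,J^c}$ lies in $\mathrm{range}(V_{J^c})+W$.

This gives the first identity in (5). The second follows by transposition, and the third condition follows from $\mathrm{rank}(H)\le3r$.

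Finally, $w\ge kh/64\ge mh/128$. So (6) yields

$$\nu+\gamma\Delta\ge\nu/2+\gamma\beta mh/512>0.\qquad∎$$

At high rank the errors are sparse, and their signs are not needed. Define

$$\widetilde\Delta(H)=|\mathrm{supp}(H)\setminus\Omega|-|\mathrm{supp}(H)\cap\Omega|\le\Delta(H).$$

**Lemma 4.3** (Sparse supports). *Let $\delta=2^{-10}$. Under the hypotheses of Theorem 2.4(a), with high probability: $|\Omega|\le\delta k^2$; every line contains at most $\delta k$ elements of $\Omega$; and every $H$ satisfies $\widetilde\Delta(H)\ge-k\,\mathrm{rank}(H)/20$.*

*Proof.* The first two assertions follow from Chernoff's bound. Assume that they hold and that some $H$ violates the third.

Setting to zero a line with more than $s=2\delta k$ nonzeros increases neither $\widetilde\Delta$ nor the rank. We may therefore assume that all lines of $H$ have at most $s$ nonzeros. Let $q=\mathrm{rank}(H)\ge1$. The violation implies three things: $w>qk/20$; $q<20\delta k$; and more than half of $\mathrm{supp}(H)$ lies in $\Omega$.

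We count the possible supports for given $q$ and $w$. Write $H=PNQ$, where $P$ consists of $q$ columns of $H$, $Q$ consists of $q$ rows, and $N$ is $q\times q$. Since $2qs\le w/2$, the supports of $P$ and $Q$ can be chosen in at most $(em/s)^{w/2}$ ways. Given these, $H$ is a cubic function of at most

$$2qs+q^2\le24\delta qk\le w$$

variables. Lemma 4.1 then allows at most $16^w$ supports of size $w$.

A fixed support of size $w$ has more than half its elements in $\Omega$ with probability at most $(2\sqrt\rho)^w$. The union bound for this $q$ and $w$ is therefore

$$\big(32\sqrt{e\rho m/s}\,\big)^w.$$

Since $\rho m/s\le c/(2\delta)$, this is at most $2^{-w}$ for small $c$. The sum over $q\le m$ and $w>k/20$ tends to zero. ∎

**Proof of Theorem 2.4(a).** Assume the conclusions of Lemmas 3.2, 3.3 and 4.3. Let $\gamma=10/k$ and $H\ne0$.

Suppose first that $w>k^2/256$. Then $\Delta\ge w-2|\Omega|\ge w/2$, so (3) is positive if $\nu\ge0$. If $\nu<0$, then $k'-1\ge k$. Also $k'-b=\dim(\ker A_0\cap\ker A')\le k$. Lemma 3.2 therefore gives

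$$-\nu\le b\le2(w+r)/k\le4w/k,$$

and $\nu+\gamma\Delta\ge w/k>0$.

Now suppose that $w\le k^2/256$. If $\nu\ge k/8$, then $\nu+\gamma\Delta\ge k/8-10\delta k>0$. Otherwise Lemma 3.3 gives $\nu\ge3q/4$, where $q$ is the rank of the light block. By Lemma 4.3, that block contributes at least $-qk/20$ to $\widetilde\Delta$. The heavy lines contribute at least $kh(1/64-2\delta)\ge kh/128$. Hence

$$\nu+\gamma\Delta\ge q/4+10h/128 .$$

This is positive, because $q=h=0$ would force $H=0$. ∎

## 5 Counterexamples

Recall that (3) is attained for suitable magnitudes. So (1) is defeated whenever some $\Sigma$ and $H$ have $\nu\le0$ and $\Delta(H)<0$.

**Proof of Theorem 2.3(b).** We take $H$ to have a single nonzero row, lying in $\mathrm{range}(V)$. This ensures $\nu\le0$.

*Suppose $r\ge\log m$.* For small $c$ we have $\beta\le\frac1{64}\sqrt{r/m}$, and hence $\rho\ge1/2$. Let $s$ be the first row of $S$, which is nonzero with high probability. Put $\hat s=s/\|s\|_2$, and take $x=VV^Ts$ as the first row of $H$.

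By rotational invariance, $x$ is distributed as a positive multiple of

$$Z+\big(\tau-\langle Z,\hat s\rangle\big)\hat s,\qquad \tau=\|Z-\langle Z,\hat s\rangle\hat s\|_2\sqrt{\theta/(1-\theta)} .$$

Here $Z$ is standard Gaussian, $\theta\sim\mathrm{Beta}(r/2,k/2)$, and $s,Z,\theta$ are independent. With high probability, $\theta\ge r/(2m)$, $\tau\ge\sqrt r/2$ and $|\langle Z,\hat s\rangle|\le\sqrt r/4$.

On this event, $\mathrm{sign}(x_j)=s_j$ whenever $s_j\ne0$ and $s_jZ_j>-\frac14\sqrt{r/m}$. Therefore

$$\Delta(H)\le\sum_{j=1}^m\Big(\mathbf 1\{s_j=0\}-\mathbf 1\{s_j\ne0,\ s_jZ_j>-\tfrac14\sqrt{r/m}\}\Big).$$

The summands are independent and bounded. Each has mean at most

$$\beta-\tfrac{\rho}{16}\sqrt{r/m}\le-\tfrac1{64}\sqrt{r/m}.$$

By Chebyshev's inequality, the sum is negative with probability $1-O(1/r)$.

*Suppose $r<\log m$.* Let $x$ be the first column of $V$, whose entries are almost surely nonzero. Placing $x^T$ in row $i$ of $H$ gives a value $\Delta_i$. Given $V$, the $\Delta_i$ are independent. Each is a sum of $m$ independent terms of mean $\beta$.

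These terms decrease stochastically as $\rho$ grows, so we may assume $0\le\beta\le c\sqrt{2\log m/m}$. For small $c$, the Berry–Esseen theorem gives $\mathbb P(\Delta_i<0)\ge m^{-1/4}$ for large $m$. Thus some $\Delta_i$ is negative with high probability. ∎

**Proof of Theorem 2.3(c).** For small weights, take $H=-A_0$, so that $\nu=-r$. With high probability $\Delta(H)\le2\beta m^2$. Then (3) is negative for all $\gamma<r/(2\beta m^2)$.

For large weights, fix a small constant $\beta_0$. Let $n=\lfloor\beta^{-2}\rfloor\le m$ if $\beta<\beta_0$, and let $n=1$ otherwise. Call column $j$ *favorable* if

$$\sum_{i\le n}\big(\mathbf 1\{S_{ij}=0\}-\mathbf 1\{S_{ij}=1\}\big)\le-\sqrt n .$$

This event has probability at least an absolute constant. When $\beta<\beta_0$, this follows from the Berry–Esseen theorem, since the sum has mean at most $\sqrt n$ and variance at least $n/2$. When $n=1$, the probability is $\rho/2\ge1/4$.

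Let $H$ be the indicator matrix of the first $n$ rows times the favorable columns. Then $\nu\le1$, and with high probability $\Delta(H)\le-cm/\beta$. So (3) is negative for all $\gamma>C_2\beta/m$. ∎

**Proof of Theorem 2.4(b).** With high probability $|\Omega|>k^2$. The manifold of rank-$r$ matrices has dimension $m^2-k^2$, which then exceeds $|\Omega^c|$.

The projection of this manifold onto the coordinates in $\Omega^c$ has locally constant rank outside a null set. The map $(U,\Sigma,V)\mapsto U\Sigma V^T$ is a local diffeomorphism wherever the singular values are distinct. So, almost surely, we can choose $\Sigma$ such that $A_0$ avoids that null set.

The fiber through $A_0$ is then locally a manifold of positive dimension. A nonzero tangent vector to it has a nonzero entry at some $(i,j)\in\Omega$. Move along the fiber in the direction that makes $\mathrm{sign}(H_{ij})=S_{ij}$. The resulting $H$ is supported in $\Omega$, so $\nu=0$ and $\Delta(H)\le-1$. ∎

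**Proof of Theorem 2.5.** (a) Program (1) is defeated by Theorem 2.3(b). For (2) we use [4, Theorem 1]. Call $A_0$ $\mu$-incoherent if the rows of $U$ and $V$ have squared norm at most $\mu r/m$, and the entries of $UV^T$ have magnitude at most $\sqrt{\mu r}/m$. That theorem gives exact recovery with high probability for fixed $\rho<1$ and a suitable $\lambda$, provided $\mu r\log^2m<cm$. Its dual certificate depends only on $(U,V,S)$, so it covers every instance. By [17, Lemma 2.2], we may take $\mu r\le C\max\{r,\log m\}\log^2m$ with high probability. This suffices when $r\le m/\log^5m$.

(b) Program (1) is exact by Theorem 2.4(a). Suppose that an instance minimizes (2). Then some matrix

$$Y=UV^T+U_\perp WV_\perp^T,\qquad\|W\|\le1,$$

equals $\lambda S$ on $\Omega$ and has all entries bounded by $\lambda$ in magnitude. Here $U_\perp,V_\perp$ are orthonormal bases of the complements of the ranges of $U,V$. It follows that $\lambda m\ge\|Y\|_F\ge\sqrt r$, and so

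$$\frac{\sqrt r}{m}|\Omega|\le\langle Y,S\rangle\le\langle UV^T,S\rangle+\sqrt k\,\|U_\perp^TSV_\perp\|_F .$$

Given $U,V$, the first term on the right has mean zero and variance $\rho r$. The square $\|U_\perp^TSV_\perp\|_F^2$ has mean $\rho k^2$ and variance at most $2\rho k^2$. Thus, with high probability, the left side is at least $\rho m^{3/2}/3$ and the right side is at most $m+\sqrt{2\rho\varepsilon^3}\,m^{3/2}$. For $\rho\ge20\varepsilon^3$ and large $m$, this is a contradiction. ∎

**Proof of Proposition 2.6.** Take $A_0=UV^T$, with entries $a_{ij}$, which are almost surely nonzero. We compare the instance with the pair $(0,D)$, which does not increase $f$.

Where $S_{ij}=-\mathrm{sign}(a_{ij})$, set $(E_0)_{ij}=-a_{ij}$. Where $S_{ij}=\mathrm{sign}(a_{ij})$, take the error to be very large. By concavity, for $a>0$ we have $\phi(x+a)-\phi(x)\le a\phi(x)/x\to0$. So the change in the error penalty can be made arbitrarily close to

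$$\sum_{i,j}\phi(a_{ij})\big(\mathbf 1\{S_{ij}=0\}-\mathbf 1\{S_{ij}=-\mathrm{sign}(a_{ij})\}\big).$$

Given $U,V$, the factors in parentheses are independent, with mean $\beta<0$. By Chebyshev's inequality, the sum is negative with high probability provided that $\max\phi(a_{ij})/\sum\phi(a_{ij})\to0$.

Let $M=\max|a_{ij}|$. Concavity gives $\phi(a_{ij})\ge\phi(M)a_{ij}^2/M^2$, so this ratio is at most $M^2/r$. Finally, $M^4\le\sum_i\|U_{i,\bullet}\|_2^4$, and this sum has expectation at most $3r^2/m$. Hence $M^2/r\to0$ in probability. ∎

## 6 Discussion and Future Work

The ideal program is often treated as the benchmark that its relaxation approximates. In the model of [1] the two agree under the original hypotheses, but their regions of success are not nested. For dense errors, an adversary can make half of the corrupted entries support a second low-rank matrix. A count of nonzeros accepts that matrix once $\rho/2>1-\rho$. The $\ell^1$ norm also registers the other half, whose signs point the opposite way.

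Several questions remain. We determine the distance of the threshold from $2/3$, and its size at high rank, only up to constant factors. We have not found the exact threshold curve when $r/m$ is fixed. Theorem 2.4 also leaves out corank below $16\sqrt m$, where the $r$ freely chosen singular values can dominate the bound in Lemma 3.2. Finally, our counterexamples for (1) choose the error magnitudes after seeing the matrix. The model allows this, and the guarantees for (2) withstand it, but our lower bounds for (1) make no claim about magnitudes drawn independently of $A_0$.
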